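\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newmdenv[backgroundcolor=black!10,rightline=false,leftline=false,topline=false,bottomline=false]{result}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\loss}{\mathfrak{L}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
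\newcommand{\blam}{\boldsymbol{\lambda}}

\title{A Short Convergence Proof for Training with ML-labeled Data\\ via a Multiplicative Loss Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Labels produced by a machine learning (ML) model can reduce the variance of stochastic gradients, provided that they receive a suitable weight.
Sfyraki and Wang choose this weight by Follow-the-Leader and prove a convergence theorem for the resulting method through a logarithmic regret bound.
We give a one-page proof of their theorem that needs no regret bound.
A counting argument shows that the total loss of Follow-the-Leader is at most $3/2$ times that of any fixed weight, plus a term that depends only on the largest weight and the largest gradient correction. The usual descent inequality absorbs the factor $3/2$.
The algorithm, the assumptions and the step size are unchanged, and the bound we obtain is theirs with $\log T$ deleted.
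The same lemma gives their zeroth-order and vector-tuning theorems, each with one logarithmic factor fewer.
\end{abstract}

\section{Introduction}

The speed of stochastic gradient descent (SGD) on a smooth nonconvex objective is governed by the variance of its gradient estimates \citep{ghadimi2013}.
Larger batches lower this variance, but they consume more ground-truth labels.
A cheaper resource is often at hand: a fixed ML predictor $f$, which can label any number of feature vectors, although not always correctly.

Consider the problem
\[
\min_{\bw\in\reals^d}\loss(\bw),\qquad \loss(\bw):=\E_{(\bx,y)}[\ell(\bw;\bx,y)].
\]
Let $\bg_t$ be a minibatch gradient computed from true labels.
Let $\bd_t$ be the difference of two gradients computed from ML labels, one on an unlabeled batch and one on the labeled batch.
Since $\bd_t$ has mean zero, $\bg_t+\lambda\bd_t$ is unbiased for every weight $\lambda$, and a good weight cancels part of the noise in $\bg_t$.
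This construction comes from prediction-powered inference \citep{angelopoulos2023a,angelopoulos2023b}.
\citet{shoham2025} used it for training and learned $\lambda\in[0,1]$ online with AdaGrad.

\citet{sfyraki2026} let the weight range over $\reals$ and select it by Follow-the-Leader (FTL).
Their main result, Theorem~1 of their paper, says that SGD then satisfies the standard guarantee for the best fixed weight, up to a term of order $T^{-3/2}\log T$.
The hard part of their proof is a regret bound for FTL on quadratics whose curvatures $\|\bd_t\|^2$ may be arbitrarily small.
They apply the Be-the-Leader lemma, solve for the change in the leader, and introduce an auxiliary regularization parameter that splits the regret into three sums.
One sum is compared with an integral, another needs a separate lemma about a piecewise logarithmic potential, and the third is controlled by tuning the auxiliary parameter.
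We know of no other proof of the theorem, and we ask: \emph{Does its proof need a regret bound at all?}

We show that it does not.
It is enough for FTL to come within a factor $3/2$ of the best fixed weight, up to an additive term.
This is Lemma~\ref{lem:ftl}, whose proof completes a square, applies Young's inequality, and counts how often each curvature occurs in a sum.
The proof never divides by the accumulated curvature, so small curvatures need no special treatment.
Inserting the lemma into the descent inequality gives Theorem~\ref{th:fo}, which is the theorem of \citet{sfyraki2026} with $3+\log T$ replaced by $3$.
We then apply the same lemma to their zeroth-order method (Theorem~\ref{th:zo}) and to vector tuning (Corollaries~\ref{cor:fo} and~\ref{cor:zo}).
Our proofs rely on no outside result other than standard Gaussian moments. Appendix~\ref{app:related} credits the ideas that we borrow.

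\section{First-Order Stochastic Optimization with ML-labeled Data}\label{sec:fo}

\noindent\textbf{Notations.}
The norm $\|\cdot\|$ is Euclidean, $\odot$ is the coordinatewise product, and $[T]:=\{1,\dots,T\}$.
The $\sigma$-algebra $\F_t$ is generated by the first $t$ steps.
The initial point $\bw_1$ is deterministic, and $\Delta_1:=\loss(\bw_1)-\inf\loss$.
We measure stationarity by $\bar\Xi_T:=\frac1T\sum_{t=1}^T\E\|\nabla\loss(\bw_t)\|^2$.

\subsection{The Method}

Algorithm~\ref{alg:sgd} is the method of \citet{sfyraki2026} with scalar tuning.
As in their work, each step draws fresh i.i.d.\ samples, labeled and unlabeled features share one distribution, and $f$ does not depend on the samples.
The weights are
\begin{equation}\label{eq:ftl}
\textbf{(Scalar tuning)}\qquad
\lambda_t=-\frac{\sum_{s<t}\langle\bg_s,\bd_s\rangle}{\sum_{s<t}\|\bd_s\|^2},\qquad t=1,\dots,T+1,
\end{equation}
with $\lambda_t=0$ if the denominator vanishes.
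This is FTL, because $\lambda_t$ minimizes $\sum_{s<t}\phi_s$ over $\reals$ for the losses
\[
\phi_s(\lambda):=\|\bg_s+\lambda\bd_s\|^2 .
\]
\emph{Vector tuning} applies \eqref{eq:ftl} to each coordinate separately. It produces $\blam_t\in\reals^d$ and moves along $\bg_t+\blam_t\odot\bd_t$.

\begin{algorithm}[t]
\caption{SGD with ML-labeled data \citep{sfyraki2026}}
\label{alg:sgd}
\begin{algorithmic}[1]
\REQUIRE $\bw_1\in\reals^d$, step size $\eta$, horizon $T$.
\FOR{$t=1,\dots,T$}
\STATE Draw a labeled batch $B_t$ and an unlabeled batch $\tilde B_t$.
\STATE $\bg_t\gets\frac1{|B_t|}\sum_{(\bx,y)\in B_t}\nabla\ell(\bw_t;\bx,y)$.
\STATE $\bd_t\gets\frac1{|\tilde B_t|}\sum_{\tilde\bx\in\tilde B_t}\nabla\ell(\bw_t;\tilde\bx,f(\tilde\bx))-\frac1{|B_t|}\sum_{(\bx,y)\in B_t}\nabla\ell(\bw_t;\bx,f(\bx))$.
\STATE $\bw_{t+1}\gets\bw_t-\eta(\bg_t+\lambda_t\bd_t)$, with $\lambda_t$ from \eqref{eq:ftl}.
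\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Proof Design Principle.}
In round $t$, FTL plays $\lambda_t$ when it would have preferred $\lambda_{t+1}$.
If we concede a factor $3/2$, this costs a multiple of $\|\bd_t\|^2(\lambda_t-\lambda_{t+1})^2$.
But moving the leader is also costly for the best weight in hindsight: its loss on the earlier rounds rises by exactly $\sum_{s<t}\|\bd_s\|^2(\lambda_t-\lambda_{t+1})^2$.
The second cost pays for the first unless $2\|\bd_t\|^2>\sum_{s<t}\|\bd_s\|^2$.
A round with such a shortfall helps to pay for every later round, so only the last two of them contribute to the total.

\subsection{Theoretical analysis}

We work under the four assumptions of \citet{sfyraki2026}. Below, $z$ stands for $y$ or $f(\bx)$.

\begin{assumption}[Bounded infimum]\label{A1}
$\inf_{\bw}\loss(\bw)>-\infty$.
\end{assumption}
\begin{assumption}[Smoothness]\label{A2}
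Each function $h=\ell(\cdot;\bx,z)$, and hence also $h=\loss$, satisfies
$|h(\bw)-h(\bv)-\langle\nabla h(\bv),\bw-\bv\rangle|\le\frac\beta2\|\bw-\bv\|^2$ for all $\bw,\bv$.
\end{assumption}
\begin{assumption}[Finite variance]\label{A3}
$\E\|\nabla\ell(\bw;\bx,y)-\nabla\loss(\bw)\|^2\le\sigma^2$ for all $\bw$.
\end{assumption}
\begin{assumption}[Bounded stochastic gradient]\label{A4}
Almost surely, $\|\nabla\ell(\bw;\bx,z)\|\le G$ for all $\bw$.
\end{assumption}

Put $\Phi_{1:T}(\lambda):=\sum_{t=1}^T(\phi_t(\lambda)-\phi_t(0))$, and let $\lambda^*\in\reals$ minimize $\E[\Phi_{1:T}(\lambda)]$.

\begin{result}
\begin{theorem}\label{th:fo}
Let Assumptions~\ref{A1}--\ref{A4} hold, run Algorithm~\ref{alg:sgd} with $\eta=\frac1{\beta\sqrt T}$, and put $C_0:=\sup_{T\ge1}\E[\max_{t\le T+1}\lambda_t^2]$.
For every $T\ge1$,
\begin{equation}\label{eq:fo}
\bar\Xi_T\le\frac{2\beta\Delta_1}{\sqrt T}+\frac{24G^2(1+2C_0)}{T^{3/2}}+\frac{\E[\Phi_{1:T}(\lambda^*)]}{T^{3/2}}+\frac{\sigma^2}{\sqrt T}.
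\end{equation}
Moreover, with the convention $0/0=0$,
\begin{equation}\label{eq:fo-gain}
\E[\Phi_{1:T}(\lambda^*)]=-\frac{\big(\sum_{t=1}^T\E\langle\bg_t,\bd_t\rangle\big)^2}{\sum_{t=1}^T\E\|\bd_t\|^2}\in[-T\sigma^2,\,0].
\end{equation}
\end{theorem}
\end{result}

Theorem~1 of \citet{sfyraki2026} is the same statement with $8(3+\log T)$ in place of $24$, so it follows from Theorem~\ref{th:fo} for every $T\ge1$.
The complete proof is in Appendix~\ref{app:fo}, which also covers vector tuning.
The proof uses $\sigma^2$ only as a bound on the variance of $\bg_t$. For labeled batches of size $n$, it can therefore be replaced by $\sigma^2/n$.

The factor $3/2$ leaves no trace in \eqref{eq:fo} for the following reason.
The descent inequality gives the squared gradient norms the coefficient $\eta-\beta\eta^2/2$, and the customary analysis rounds this down to $\eta/2$.
For $\eta=1/(\beta\sqrt T)$ the rounding gives away almost a factor of two. We spend this factor on the tuning problem instead.

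\section{Zeroth-Order Stochastic Optimization with ML-labeled Data}\label{sec:zo}

\subsection{The Method}

The gradient-free method of \citet[Algorithm~2]{sfyraki2026} draws one direction $\zeta_t\sim\mathcal N(0,I_d)$ per step, independently of the past and of the batches.
It runs Algorithm~\ref{alg:sgd} with every $\nabla\ell(\bw_t;\bx,z)$ replaced by
\[
\frac{\ell(\bw_t+\mu\zeta_t;\bx,z)-\ell(\bw_t;\bx,z)}{\mu}\,\zeta_t .
\]
We write $\bq_t$, $\bd_t^0$, $\psi_t$ and $\Psi_{1:T}$ for the resulting versions of $\bg_t$, $\bd_t$, $\phi_t$ and $\Phi_{1:T}$.
Thus $\psi_t(\lambda)=\|\bq_t+\lambda\bd_t^0\|^2$, the weight $\lambda_t$ is given by \eqref{eq:ftl} for the pairs $(\bq_s,\bd_s^0)$, and $\lambda^*$ now minimizes $\E[\Psi_{1:T}(\lambda)]$.

\subsection{Theoretical analysis}

\begin{result}
\begin{theorem}\label{th:zo}
Let Assumptions~\ref{A1}--\ref{A4} hold. Run the gradient-free method with scalar tuning,
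$\eta=\min\big\{\frac1{4\beta(d+2)},\frac1{4\beta\sqrt{(d+2)T}}\big\}$ and $\mu=\frac1{\beta(d+3)\sqrt T}$,
and put $D_0:=\sup_{T\ge1}\E[\max_{t\le T+1}\lambda_t^2]$. For every $T\ge1$,
\begin{align}
\bar\Xi_T\le{}&16\beta\Delta_1\Big(\frac{d+2}T+\sqrt{\frac{d+2}T}\Big)+\frac{d+3}T
+\frac{64G^2(1+2D_0)\big(d+4\log(eT)\big)^2}{\sqrt{d+2}\;T^{3/2}}\notag\\
&+\sqrt{\frac{d+2}T}\Big(\sigma^2+\frac{d(d+4)}{4(d+3)^2T}+\frac{\E[\Psi_{1:T}(\lambda^*)]}{2(d+2)T}\Big).\label{eq:zo}
\end{align}
Moreover, with the convention $0/0=0$,
\begin{equation}\label{eq:zo-gain}
\E[\Psi_{1:T}(\lambda^*)]=-\frac{\big(\sum_{t=1}^T\E\langle\bq_t,\bd^0_t\rangle\big)^2}{\sum_{t=1}^T\E\|\bd^0_t\|^2}
\in\Big[-2(d+2)T\sigma^2-\frac{d(d+2)(d+4)}{2(d+3)^2},\,0\Big].
\end{equation}
\end{theorem}
\end{result}

Theorem~2 of \citet{sfyraki2026} has $16(4+\log T)$ in place of $64$ and one more positive term on the right, so it follows from Theorem~\ref{th:zo}.
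Their additional term arises from passing to a Gaussian smoothing of $\loss$. The proof in Appendix~\ref{app:zo} works with $\loss$ directly.

\section{Discussion and Future Directions}

One deterministic lemma gives all four convergence theorems for FTL tuning in \citet{sfyraki2026}.
It does not give their logarithmic regret bound, which is an intermediate step of their proof and is of separate interest.
The factor $3/2$ is not a barrier, however: the end of Appendix~\ref{app:fo} shows that the same count works for $1+1/k$ with any integer $k\ge1$.
Like the original bounds, ours are informative only when $C_0$ or $D_0$ is finite, and it would be useful to have conditions on the data that ensure this.
Another question is whether the count extends to several ML predictors, where the curvatures become matrices.

\appendix

\section{More Related Works}\label{app:related}

\paragraph{Prediction-Powered Optimization.}
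The argument closest to ours is the analysis of Follow-the-Regularized-Leader in Appendix~D of \citet{sfyraki2026}.
For the regularizer $\epsilon\lambda^2$, it completes the square at the leader, obtains a multiplicative loss bound with factor $1+4G^2/\epsilon$, and inserts that bound into the descent inequality.
We follow this outline.
Their factor diverges as $\epsilon\to0$, so their argument does not cover the rule \eqref{eq:ftl}. What we add is a constant factor without regularization, and the observation that it suffices for the FTL theorems as stated.
In the zeroth-order proof we also reuse their Taylor expansion of $\bq_t$ and their separation of the rounds where $\|\zeta_t\|$ is large.
The descent inequality and the Gaussian estimator are standard \citep{ghadimi2013,nesterov2017}.
\citet{shoham2025} and \citet{frankel2026} analyze other tuning rules.

\paragraph{Online Least Squares.}
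Recursions such as \eqref{eq:increment} below are classical in least squares \citep{wei1992,azoury2001}.
Bounds of the form ``a constant times the best loss, plus an additive term'' are known for gradient-type updates \citep{cesabianchi1993,kivinen1997}.
Keeping a negative movement term in order to cancel a positive one is a familiar device in online learning; see, e.g., \citet{chiang2012}.
Our count \eqref{eq:count} resembles the clipping argument of \citet{cutkosky2019}, where the amounts by which a sequence exceeds its running maximum add up to at most its largest term.
\citet{chen2026} obtain scale-free logarithmic regret for one-dimensional regression. Their algorithm is not FTL, and their protocol reveals the current covariate before the prediction, whereas $\lambda_t$ must be chosen before $\bd_t$ is seen.

\section{Proofs of the Theoretical Results in Section~\ref{sec:fo}}\label{app:fo}

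The proof rests on one deterministic lemma. Only the case $I=[T]$ is needed for Theorem~\ref{th:fo}.

\begin{result}
\begin{lemma}\label{lem:ftl}
Let $(\bg_t,\bd_t)_{t\in[T]}$ be arbitrary vectors and $\phi_t(\lambda)=\|\bg_t+\lambda\bd_t\|^2$.
Define $\lambda_t$ by \eqref{eq:ftl}, and put $\Lambda:=\max_{t\le T+1}|\lambda_t|$.
If $I\subseteq[T]$ and $\|\bd_t\|\le D$ for all $t\in I$, then for every $\lambda\in\reals$,
\[
\sum_{t\in I}\phi_t(\lambda_t)\le\frac32\sum_{t=1}^T\phi_t(\lambda)+18D^2\Lambda^2 .
\]
\end{lemma}
\end{result}

\begin{proof}
Write $a_t:=\|\bd_t\|^2$, $S_t:=\sum_{s\le t}a_s$, $\delta_t:=\lambda_t-\lambda_{t+1}$ and $m_t:=\min_{x}\sum_{s\le t}\phi_s(x)$, so that $S_0=m_0=0$.
Completing the square gives $\sum_{s<t}\phi_s(x)=m_{t-1}+S_{t-1}(x-\lambda_t)^2$, also when $S_{t-1}=0$.
Since $m_t$ is attained at $x=\lambda_{t+1}$,
\begin{equation}\label{eq:increment}
m_t-m_{t-1}=\phi_t(\lambda_{t+1})+S_{t-1}\delta_t^2\ge0 .
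\end{equation}
Apply Young's inequality $\|\bu+\bv\|^2\le\frac32\|\bu\|^2+3\|\bv\|^2$ to $\bu=\bg_t+\lambda_{t+1}\bd_t$ and $\bv=\delta_t\bd_t$:
\begin{equation}\label{eq:round}
\phi_t(\lambda_t)\le\tfrac32\phi_t(\lambda_{t+1})+3a_t\delta_t^2
=\tfrac32(m_t-m_{t-1})+\tfrac32(2a_t-S_{t-1})\,\delta_t^2 .
\end{equation}
Let $t_1<\dots<t_n$ be the rounds of $I$ in which $2a_t>S_{t-1}$. Then
\begin{equation}\label{eq:count}
\sum_{j=1}^n\big(2a_{t_j}-S_{t_j-1}\big)
\le\sum_{j=1}^n\Big(2a_{t_j}-\sum_{i<j}a_{t_i}\Big)
=\sum_{j=1}^n\big(2-(n-j)\big)a_{t_j}\le3D^2,
\end{equation}
because the coefficients in the last sum, read backwards from $j=n$, are $2,1,0,-1,\dots$.
Now sum \eqref{eq:round} over $t\in I$.
The increments $m_t-m_{t-1}$ are nonnegative, so they add up to at most $m_T\le\sum_{t=1}^T\phi_t(\lambda)$.
Since $\delta_t^2\le4\Lambda^2$, the remaining terms add up to at most $\frac32\cdot3D^2\cdot4\Lambda^2$.
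\end{proof}

From here on, $\nabla_t:=\nabla\loss(\bw_t)$ and $A:=\sum_t\E\|\nabla_t\|^2=T\bar\Xi_T$, and unmarked sums over $t$ run over $[T]$.

\begin{result}
\noindent\textbf{Theorem~\ref{th:fo}.}
\textit{Under Assumptions~\ref{A1}--\ref{A4}, Algorithm~\ref{alg:sgd} with $\eta=\frac1{\beta\sqrt T}$ satisfies \eqref{eq:fo-gain} and
\[
A\le2\beta\Delta_1\sqrt T+\frac{24G^2(1+2C_0)+V}{\sqrt T},\qquad\text{where } V:=T\sigma^2+\E[\Phi_{1:T}(\lambda^*)].
\]}
\end{result}

\begin{proof}
The sampling model gives $\E[\bg_t\mid\F_{t-1}]=\nabla_t$ and $\E[\bd_t\mid\F_{t-1}]=0$. Assumption~\ref{A4} gives $\|\nabla_t\|\le G$ and $\|\bd_t\|\le2G$.

\emph{The best fixed weight.}
Minimizing $\E[\Phi_{1:T}(\lambda)]=2\lambda\sum_t\E\langle\bg_t,\bd_t\rangle+\lambda^2\sum_t\E\|\bd_t\|^2$ gives the formula in \eqref{eq:fo-gain}.
(If the leading coefficient is zero, then every $\bd_t$ vanishes almost surely, and so does $\Phi_{1:T}$.)
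Since $\bg_t+\lambda^*\bd_t$ has conditional mean $\nabla_t$, Jensen's inequality and Assumption~\ref{A3} give
\begin{equation}\label{eq:comparator}
A\le\sum_t\E[\phi_t(\lambda^*)]=\sum_t\E\|\bg_t\|^2+\E[\Phi_{1:T}(\lambda^*)]\le A+V .
\end{equation}
Hence $V\ge0$, which completes \eqref{eq:fo-gain}.
If $T\le8$, then $A\le TG^2\le24G^2/\sqrt T$ and we are done. So assume $T\ge9$. We may also assume $C_0<\infty$, which makes all terms below integrable.

\emph{Descent.}
For any iteration $\bw_{t+1}=\bw_t-\eta\bv_t$, smoothness gives $\loss(\bw_{t+1})\le\loss(\bw_t)-\eta\langle\nabla_t,\bv_t\rangle+\frac{\beta\eta^2}2\|\bv_t\|^2$. Summing over $t$,
\begin{equation}\label{eq:descent}
\sum_t\langle\nabla_t,\bv_t\rangle\le\frac{\Delta_1}\eta+\frac{\beta\eta}2\sum_t\|\bv_t\|^2 .
\end{equation}
Here $\bv_t=\bg_t+\lambda_t\bd_t$, which has conditional mean $\nabla_t$ because $\lambda_t$ is $\F_{t-1}$-measurable.
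Take expectations in \eqref{eq:descent}, apply Lemma~\ref{lem:ftl} to each sample path with $I=[T]$, $D=2G$ and $\lambda=\lambda^*$, and use \eqref{eq:comparator}:
\begin{equation}\label{eq:final}
A\le\beta\Delta_1\sqrt T+\frac1{2\sqrt T}\sum_t\E[\phi_t(\lambda_t)]
\le\beta\Delta_1\sqrt T+\frac3{4\sqrt T}\big(A+V+48G^2C_0\big).
\end{equation}
As $T\ge9$, the coefficient of $A$ on the right is at most $\frac14$. Therefore
$A\le\frac43\beta\Delta_1\sqrt T+(V+48G^2C_0)/\sqrt T$.
\end{proof}

This completes the proof of the main theorem. The rest of this appendix records two extensions.

For vector tuning, read $\phi_t(\blam)=\|\bg_t+\blam\odot\bd_t\|^2$ in the definition of $\Phi_{1:T}$, and let $\blam^*\in\reals^d$ minimize $\E[\Phi_{1:T}(\blam)]$.
The next statement implies Theorem~3 of \citet{sfyraki2026}.

\begin{result}
\begin{corollary}\label{cor:fo}
Under vector tuning, \eqref{eq:fo} holds with $\blam^*$ in place of $\lambda^*$, with $24d$ in place of $24$, and with $C_0:=\sup_{T\ge1}\E[\max_{t\le T+1}\|\blam_t\|_\infty^2]$. Moreover, with $0/0=0$,
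\begin{equation}\label{eq:vector-gain}
\E[\Phi_{1:T}(\blam^*)]=-\sum_{i=1}^d\frac{\big(\sum_t\E[\bg_t[i]\,\bd_t[i]]\big)^2}{\sum_t\E[\bd_t[i]^2]},
\end{equation}
and this quantity lies in $[-T\sigma^2,0]$.
\end{corollary}
\end{result}

\begin{proof}
The losses are sums over coordinates, and minimizing in each coordinate gives \eqref{eq:vector-gain}.
Applying Lemma~\ref{lem:ftl} to each coordinate and adding, we get, whenever $\|\bd_t\|\le D$ on $I$,
\begin{equation}\label{eq:vector}
\sum_{t\in I}\phi_t(\blam_t)\le\frac32\sum_t\phi_t(\blam^*)+18dD^2\max_{t\le T+1}\|\blam_t\|_\infty^2 .
\end{equation}
The proof of Theorem~\ref{th:fo} now applies with \eqref{eq:vector} in place of Lemma~\ref{lem:ftl}.
\end{proof}

\paragraph{Factors closer to one.}
For an integer $k\ge1$, use $\|\bu+\bv\|^2\le(1+\frac1k)(\|\bu\|^2+k\|\bv\|^2)$ in \eqref{eq:round}.
Then $2a_t-S_{t-1}$ becomes $ka_t-S_{t-1}$, and the positive coefficients in \eqref{eq:count} become $k,k-1,\dots,1$.
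So Lemma~\ref{lem:ftl} holds with $1+\frac1k$ and $2(k+1)^2$ in place of $\frac32$ and $18$.
Using this version in \eqref{eq:final} with $k=\lceil T^{1/3}\rceil$ gives, for fixed $\beta,\Delta_1,\sigma,G$ and $C_0<\infty$,
\[
\bar\Xi_T\le\frac{\beta\Delta_1}{\sqrt T}+\frac{V}{2T^{3/2}}+O(T^{-5/6}).
\]
The leading terms are half of those in \eqref{eq:fo}.

\section{Proofs of the Theoretical Results in Section~\ref{sec:zo}}\label{app:zo}

We use four standard identities for $\zeta\sim\mathcal N(0,I_d)$ and a fixed $\bv\in\reals^d$:
\begin{equation}\label{eq:gauss}
\begin{gathered}
\E[\langle\bv,\zeta\rangle\zeta]=\bv,\qquad
\E\|\langle\bv,\zeta\rangle\zeta\|^2=(d+2)\|\bv\|^2,\\
\E\|\zeta\|^6=d(d+2)(d+4),\qquad
\E\big[e^{\|\zeta\|^2/4}\big]=2^{d/2}.
\end{gathered}
\end{equation}
We also abbreviate
\[
M:=\max\{d+2,\sqrt{(d+2)T}\},\qquad L:=d+4\log(eT),\qquad
\varepsilon:=\frac{d(d+2)(d+4)}{4(d+3)^2T}\le\frac{d+2}{4T},
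\]
so that $\eta=1/(4\beta M)$. Multiplying \eqref{eq:zo} by $T$ puts it in the following form.

\begin{result}
\noindent\textbf{Theorem~\ref{th:zo}.}
\textit{Under Assumptions~\ref{A1}--\ref{A4}, the gradient-free method with the stated $\eta$ and $\mu$ satisfies \eqref{eq:zo-gain} and
\[
A\le16\beta\Delta_1\big(d+2+\sqrt{(d+2)T}\big)+d+3+\frac{64G^2L^2(1+2D_0)+W/2}{\sqrt{(d+2)T}},
\]
where $W:=2(d+2)T\sigma^2+2T\varepsilon+\E[\Psi_{1:T}(\lambda^*)]$.}
\end{result}

\begin{proof}
Let $Z_t:=\|\zeta_t\|^2$. The losses are $G$-Lipschitz, so $\|\bq_t\|\le GZ_t$ and $\|\bd_t^0\|\le2GZ_t$.
The two batches have the same feature distribution, so $\E[\bd_t^0\mid\F_{t-1},\zeta_t]=0$.
Let $\bg_t$ be the true-label gradient on $B_t$ at $\bw_t$. By Assumption~\ref{A2},
\begin{equation}\label{eq:taylor}
\bq_t=\langle\bg_t,\zeta_t\rangle\zeta_t+\be_t,\qquad\|\be_t\|\le\tfrac{\beta\mu}2\|\zeta_t\|^3,
\end{equation}
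and $\E\|\be_t\|^2\le\varepsilon$ by \eqref{eq:gauss}. The direction $\zeta_t$ is independent of $(\bw_t,\lambda_t,\bg_t)$.

\emph{The best fixed weight.}
The formula in \eqref{eq:zo-gain} is again the minimum of a quadratic.
Put $\bh_t:=\langle\nabla_t,\zeta_t\rangle\zeta_t$. Then $\E\langle\bh_t,\bd_t^0\rangle=0$, so
\[
\E[\Psi_{1:T}(\lambda^*)]=\sum_t\big(\E\|\bq_t-\bh_t+\lambda^*\bd_t^0\|^2-\E\|\bq_t-\bh_t\|^2\big)\ge-\sum_t\E\|\bq_t-\bh_t\|^2 .
\]
By \eqref{eq:gauss}, \eqref{eq:taylor} and $\|\bu+\bv\|^2\le2\|\bu\|^2+2\|\bv\|^2$,
\[
\E\|\bq_t-\bh_t\|^2\le2(d+2)\sigma^2+2\varepsilon,\qquad
\E\|\bq_t\|^2\le2(d+2)\big(\E\|\nabla_t\|^2+\sigma^2\big)+2\varepsilon .
\]
The first bound gives $W\ge0$, which completes \eqref{eq:zo-gain}. The second gives
\begin{equation}\label{eq:zo-comparator}
\sum_t\E[\psi_t(\lambda^*)]\le2(d+2)A+W .
\end{equation}

\emph{The loss of FTL.}
We may assume $D_0<\infty$.
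Apply Lemma~\ref{lem:ftl} to each sample path with $I=\{t:Z_t\le2L\}$ and $D=4GL$. Its additive term has expectation at most $288G^2L^2D_0$.
For $t\notin I$, use $\psi_t(\lambda_t)\le G^2(2+8\lambda_t^2)Z_t^2$.
The function $x^2e^{-x/4}$ decreases for $x\ge8$, and $2L\ge8$, so
\[
\E\big[Z_t^2\mathbf 1\{Z_t>2L\}\big]\le4L^2e^{-L/2}\,\E\big[e^{Z_t/4}\big]=\frac{4L^2(2/e)^{d/2}}{(eT)^2}\le\frac{L^2}T .
\]
As $\lambda_t$ and $Z_t$ are independent, the rounds outside $I$ contribute at most $G^2L^2(2+8D_0)$ in expectation.
Together with \eqref{eq:zo-comparator} and $2+296D_0\le192(1+2D_0)$, this yields
\begin{equation}\label{eq:zo-loss}
\sum_t\E[\psi_t(\lambda_t)]\le3\big((d+2)A+K\big),\qquad K:=W/2+64G^2L^2(1+2D_0).
\end{equation}

\emph{Descent.}
Let $\bv_t=\bq_t+\lambda_t\bd_t^0$. By \eqref{eq:gauss}, \eqref{eq:taylor} and Young's inequality,
\[
\E\langle\nabla_t,\bv_t\rangle=\E\|\nabla_t\|^2+\E\langle\nabla_t,\be_t\rangle\ge\tfrac34\E\|\nabla_t\|^2-\varepsilon .
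\]
Take expectations in \eqref{eq:descent}, and use \eqref{eq:zo-loss} and $d+2\le M$:
\[
\frac34A-T\varepsilon\le4\beta M\Delta_1+\frac38A+\frac{3K}{8M},
\qquad\text{so}\qquad
A\le\frac{32}3\beta M\Delta_1+\frac83T\varepsilon+\frac KM .
\]
The claim follows because $K\ge0$, $\frac83T\varepsilon\le d+3$ and $\sqrt{(d+2)T}\le M\le d+2+\sqrt{(d+2)T}$.
\end{proof}

For vector tuning, read $\psi_t(\blam)=\|\bq_t+\blam\odot\bd_t^0\|^2$, and let $\blam^*\in\reals^d$ minimize $\E[\Psi_{1:T}(\blam)]$.
Our last statement implies Theorem~4 of \citet{sfyraki2026}.

\begin{result}
\begin{corollary}\label{cor:zo}
Under vector tuning, \eqref{eq:zo} holds with $\blam^*$ in place of $\lambda^*$, with $64d$ in place of $64$, and with $D_0:=\sup_{T\ge1}\E[\max_{t\le T+1}\|\blam_t\|_\infty^2]$.
Moreover, $\E[\Psi_{1:T}(\blam^*)]$ equals the right side of \eqref{eq:vector-gain} for the pairs $(\bq_t,\bd_t^0)$, and it lies in the interval in \eqref{eq:zo-gain}.
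\end{corollary}
\end{result}

\begin{proof}
The formula follows by minimizing in each coordinate.
In the proof of Theorem~\ref{th:zo}, use \eqref{eq:vector} on $I$ and $\|\blam_t\odot\bd_t^0\|\le\|\blam_t\|_\infty\|\bd_t^0\|$ outside $I$.
The only change is that $288$ becomes $288d$, so \eqref{eq:zo-loss} holds with $64d$ in place of $64$.
\end{proof}

\end{document}
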